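# What Input Constraints Are Worth in Attack Detection: A Minimax Trichotomy for Linear Gaussian Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to plant-dependent constants, how much actuator attack energy can escape the best detector when the input is physically limited. The plant is linear, time-invariant, Gaussian and detectable, and its input lies in a known compact convex set with nonempty interior. The attacker controls all actuators and reads all commands and measurements. The defender may approach the input limits in at most $S$ of $N$ steps, and both error probabilities must be at most $e^{-t}\le 1/10$. With honest sensors and $t\le S\le N/2$, the minimax undetected energy has order $\sqrt{Nt}$, $N\sqrt{t/S}$ or $N$, and two rank tests decide which. The middle class includes plants with one sensor and arbitrarily many actuators, which admit perfectly stealthy attacks when the input is unconstrained. The middle rate is attained by a randomized audit whose coins become public once tossed. We also treat causal attackers who know the state and control further, unconstrained channels such as sensors. If the plant is strongly observable with respect to those channels alone, then with any prescribed confidence the audit raises an alarm or the Kalman predictor's average squared error exceeds its attack-free value by at most $O(S^{-1/2})$.

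## 1. Introduction

An attacker who takes over the actuators of a cyber-physical system can send any command, but cannot open a valve more than fully. Wan, Kim, Hovakimyan and Voulgaris [1] proposed to exploit this by projecting state and attack estimates onto known inequality constraints. They assume that every attack is visible in the next measurement. They compare false negative rates at a common threshold, without calibrating the false alarm rate after projection. This leaves open the question behind their work: at a given false alarm rate, how much can physical constraints add to what is detectable?

Our starting point is a detail of the vehicle example in [1]. The limits there apply to the *sum* of the command and the attack. The defender therefore chooses the attacker's feasible set, and a command at the limit makes that set one-sided. We find the order of the best guarantee that this choice allows.

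**Related work.** Without constraints, undetectable attacks are governed by the zero dynamics, and additive probing does not expose them [2,3]. In particular, they exist whenever there are more attacked actuators than sensors. Trade-offs between stealth and damage in stochastic systems are studied in [4]. Known remedies modify the plant [5], introduce a moving target [6], or sample faster [7]. Watermarking [8,9] targets sensor attacks and uses an excitation hidden from the attacker.

Saturation has been used to shrink the attacker's reachable set [10]. It has also been observed that clipping exposes a zero-dynamics attack that exceeds the limits [11]. Our attacker knows the limits and adapts to them.

For estimation, the closest result is that of Mishra et al. [12]. Their block residue test certifies the Kalman error under sparse sensor attacks, with honest actuators. Reconstructing the state when actuators are also attacked requires sparse strong observability [13].

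Our statistic is a one-sided relative of the test in [12]. Challenges that cannot be met without breaking a physical limit appear in distance bounding [14] and in the authentication of active sensors [15]. The lower bounds adapt Ingster's mixture method [16] to feedback. A rate of the form $N/\sqrt S$ also arises in label-efficient prediction [17].

**Contributions.**

*i)* For the model of Section 2, we find the minimax undetected energy of every plant, with matching bounds in the horizon, the saturation budget and the error probability (Theorem 6). The lower bounds hold against all adaptive randomized defenses.

*ii)* With a sublinear budget, all actuator attacks of nonvanishing power can be detected if and only if the stacked Markov parameters $CB,\dots,CA^{n-1}B$ have full column rank. Left invertibility is not needed, nor is the condition $\operatorname{rank}CB=m$ of [1].

*iii)* Under the observability hypothesis that [12] uses for sensor attacks alone, we certify the Kalman error even when all the limited actuators are attacked as well (Theorem 10).

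**Paper organization.** Section 2 formulates the problem. Section 3 states and derives the algorithm. Section 4 proves the detection and estimation results. Section 5 gives an example, and Section 6 concludes.

## 2. Preliminaries

**Notations.** The norm $\|\cdot\|$ is Euclidean, $s_+=\max\{s,0\}$, and $\operatorname{col}$ stacks matrices vertically. We write $f\lesssim g$ if $f\le\Gamma g$ for a constant $\Gamma$ depending only on the data $(A,B,C,Q,R,\mathcal U,\eta)$ below. We write $f\asymp g$ if both $f\lesssim g$ and $g\lesssim f$. The law without attack is $\mathbb P_0$, and $\mathrm{KL}$ is relative entropy. Throughout,
$$0<\alpha\le 1/10,\qquad t=\log(1/\alpha).$$

**Problem formulation.** Consider
$$x_{k+1}=Ax_k+B(u_k+d_k)+w_k,\qquad y_k=Cx_k+v_k, \tag{1}$$
with state $x_k\in\mathbb R^n$, command $u_k\in\mathbb R^m$, attack $d_k\in\mathbb R^m$ and measurement $y_k\in\mathbb R^p$. The physical constraint is
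$$u_k\in\mathcal U,\qquad u_k+d_k\in\mathcal U. \tag{2}$$

**Assumption 1.** The pair $(A,C)$ is detectable. The noises $w_k\sim\mathcal N(0,Q)$ and $v_k\sim\mathcal N(0,R)$, with $Q,R>0$, and the initial state $x_0\sim\mathcal N(\hat x_0,P)$ are all independent. Here $P$ is the steady-state Kalman prediction covariance. The known set $\mathcal U$ is compact and convex and contains a ball of a fixed radius $\eta>0$.

**Remark 2.** Constraint (2) does not restrict the attacker's digital signal. If the actuator clips a corrupted command, $d_k$ is the applied input minus the commanded one.

Let $\mathcal U_\eta$ be the set of points whose closed $\eta$-ball lies in $\mathcal U$. Step $k$ is *saturated* if $u_k\notin\mathcal U_\eta$.

A *defense* with horizon $N$ and budget $S$ chooses $u_0,\dots,u_{N-1}$ causally from the measurements and a private random seed $\omega$. It has at most $S$ saturated steps on every sample path. After seeing $y_N$, it decides whether to raise an alarm. A *network attacker* chooses $d_k$ from $y_0,\dots,y_k$, $u_0,\dots,u_k$ and its own seed. Seeds are independent of each other, of $x_0$ and of the noises.

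**Kalman residual.** Put
$$\Sigma=CPC^\top+R,\quad K=APC^\top\Sigma^{-1},\quad F=A-KC,\quad H=\Sigma^{-1/2}C.$$
The matrix $F$ is Schur stable. The predictor and its normalized residual are
$$\hat x_{k+1}=A\hat x_k+Bu_k+K(y_k-C\hat x_k),\qquad r_k=\Sigma^{-1/2}(y_k-C\hat x_k). \tag{3}$$
The error $e_k=x_k-\hat x_k$ equals $e_k^0+z_k$, where $e^0_k\sim\mathcal N(0,P)$ is the attack-free error and
$$z_{k+1}=Fz_k+Bd_k,\quad z_0=0,\qquad r_k=Hz_k+g_k. \tag{4}$$
The attack-free innovations $g_k$ are i.i.d. $\mathcal N(0,I)$ and do not depend on either player. By (2) and stability, $\|z_k\|\lesssim1$. Given $\omega$, the sequences $y$ and $r$ determine each other causally, so we may regard $r$ as the defender's data.

**Three classes of plants.** Define
$$\mathcal M(\zeta)=\begin{bmatrix}\zeta I-A&-B\\ C&0\end{bmatrix},\qquad \mathcal B=\operatorname{col}(CB,CAB,\dots,CA^{n-1}B).$$

- *Class I:* $\mathcal M(\zeta)$ has full column rank for all $|\zeta|=1$.
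- *Class II:* $\mathcal M(\zeta)$ lacks full column rank for some $|\zeta|=1$, but $\operatorname{rank}\mathcal B=m$.
- *Class III:* $\operatorname{rank}\mathcal B<m$.

Let $T(\zeta)=H(\zeta I-F)^{-1}B$ and $\mathcal O=\operatorname{col}(H,HF,\dots,HF^{n-1})$. Row operations show that, on the unit circle, $\mathcal M(\zeta)$ is injective exactly when $T(\zeta)$ is. Also, $\ker\mathcal O$ is the unobservable subspace of $(A,C)$, so $\ker\mathcal B=\ker\mathcal OB$. Every $T(\zeta)$ annihilates this kernel. Hence the classes are disjoint and exhaustive. Every observable plant with $p<m$ and $\operatorname{rank}B=m$ is in class II.

**Problem statement.** Let $\mathcal E=\sum_{k<N}\|d_k\|^2$. A defense *certifies the level $E$* if
$$\mathbb P_0(\text{alarm})\le\alpha,\qquad \mathbb P(\text{no alarm and }\mathcal E>E)\le\alpha\ \text{ for every network attacker.}$$
We seek $E^\star(N,S,\alpha)$, the infimum of the levels certified by defenses with horizon $N$ and budget $S$.

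## 3. Algorithm Design

At a random time, the defender pushes a chosen combination of residuals as low as the actuators permit. An attack during this maneuver can only raise that combination. An earlier error that raises it can therefore no longer be concealed.

### 3.1 Algorithm Statement

A *probe* is a vector $\lambda=\operatorname{col}(\lambda_0,\dots,\lambda_{n-1})\in\mathbb R^{np}$. For $0\le l<n$, define
$$Z_k(\lambda)=\sum_{j=0}^{n-1}\lambda_j^\top r_{k+j},\qquad q(\lambda)=\mathcal O^\top\lambda,\qquad \varphi_l(\lambda)=\sum_{j=l+1}^{n-1}(HF^{j-1-l}B)^\top\lambda_j .$$
The algorithm takes a list of $\ell$ labeled probes divided into groups, a threshold for each group, and any nominal controller with values in $\mathcal U_\eta$. For $12nt\le S\le N$, set
$$\varepsilon=\frac{S}{2nN},\qquad \bar\varepsilon=\varepsilon(1-\varepsilon)^{n-1}\ge\frac\varepsilon2,\qquad N'=N-n+1\ge \frac N2.$$

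**Algorithm 1 (AUDIT).** At each time $k<N$, run (3) and perform steps 1–3.

1. *Coin.* Draw $\sigma_k$ independently. It is blank with probability $1-\varepsilon$, and otherwise uniform over the $2\ell$ signed probes $\pm\lambda$.
2. *Budget.* If more than $S/n$ coins have been nonblank, declare *overflow* and use the nominal controller from then on.
3. *Command.* Otherwise, if the latest nonblank coin is $\sigma_{k-l}$ with $0\le l<n$, apply
$$u_k\in\arg\min_{u\in\mathcal U}\varphi_l(\sigma_{k-l})^\top u. \tag{5}$$
If there is no such coin, apply the nominal command.

At the end, perform steps 4–5 for each group $\mathcal P$.

4. *Score.* For $k<N'$, set $X_k=2\big(Z_k(\sigma_k)\big)_+^2$ if $\sigma_k\in\pm\mathcal P$ and $\sigma_{k+1},\dots,\sigma_{k+n-1}$ are blank. Otherwise set $X_k=0$.
5. *Decision.* Raise an alarm if overflow occurred or $\sum_{k<N'}X_k$ exceeds the group's threshold.

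Our guarantees allow the attacker to read $\sigma_k$ before choosing $d_k$.

### 3.2 Algorithm Derivation

**Budget.** At most $S/n$ audits begin, each lasting at most $n$ steps, so the budget always holds. The number of nonblank coins is binomial with mean $S/(2n)$. The Chernoff bound gives
$$\mathbb P(\text{overflow})\le e^{-S/(6n)}\le\alpha^2\le\alpha/10. \tag{6}$$

**Score.** Iterating (4) gives
$$Z_k(\lambda)=q(\lambda)^\top s_k+\sum_{l=0}^{n-1}\varphi_l(\lambda)^\top d_{k+l}+\nu_k(\lambda), \tag{7}$$
with $s_k=z_k$ and $\nu_k(\lambda)=\sum_j\lambda_j^\top g_{k+j}$. Section 4.2 uses a second identity of this form.

**Proposition 3.** *Suppose (7) holds for $\lambda\in\pm\mathcal P$, where $s_k$ is measurable for a $\sigma$-field $\mathcal F_k$ and $\nu_k(\lambda)=-\nu_k(-\lambda)$ is centered Gaussian. Suppose $\mathcal F_k$, $\nu_k(\cdot)$ and $(\sigma_k,\dots,\sigma_{k+n-1})$ are independent. Define $Y_k$ as $X_k$, with $Z_k(\lambda)$ replaced by $q(\lambda)^\top s_k+\nu_k(\lambda)$.*

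*Then $X_k\ge Y_k$ unless overflow occurs, $X_k=Y_k$ without attack, and*
$$\mathbb E[Y_k\mid\mathcal F_k]=\frac{\bar\varepsilon}{\ell}\sum_{\lambda\in\mathcal P}\Big((q(\lambda)^\top s_k)^2+\operatorname{Var}\nu_k(\lambda)\Big). \tag{8}$$

**Proof:** Without overflow, a scored audit applies (5) at times $k,\dots,k+n-1$. Since $u_{k+l}+d_{k+l}\in\mathcal U$, minimality gives $\varphi_l(\sigma_k)^\top d_{k+l}\ge0$. The map $s\mapsto s_+^2$ is nondecreasing, so $X_k\ge Y_k$. Equality holds when $d=0$.

Each signed probe is drawn and followed by $n-1$ blanks with probability $\bar\varepsilon/(2\ell)$. Pairing $\lambda$ with $-\lambda$ and using $s_+^2+(-s)_+^2=s^2$ gives (8). ∎

## 4. Detection and Estimation Analysis

### 4.1 Detection Analysis

We begin with the upper bounds. We read $\sqrt{t/0}$ as $\infty$.

**Proposition 4.** *Let $0\le S\le N$. In class I, $E^\star\lesssim N\min\{1,\sqrt{t/N}\}$. If $\operatorname{rank}\mathcal B=m$, then $E^\star\lesssim N\min\{1,\sqrt{t/S}\}$.*

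**Proof:** We always have $\mathcal E\le N(\operatorname{diam}\mathcal U)^2$. So we may assume $t\le N$ for the first bound and $12nt\le S$ for the second.

Let $\mathcal F_k$ be generated by $(g_j,\sigma_j)_{j<k}$ and the seeds of the attacker and the nominal controller. By induction, $z_k$ is $\mathcal F_k$-measurable.

*First bound.* Use the nominal controller throughout. The variables $\|r_k\|^2$ have conditional means $p+\|Hz_k\|^2$. Since $z_k$ is bounded, they satisfy Lemma 11 of the Appendix with $v\lesssim1$. Thus there is a constant $\Gamma$ such that, under any attack and with probability at least $1-\alpha/2$,
$$\Big|\sum_{k<N}\big(\|r_k\|^2-p-\|Hz_k\|^2\big)\Big|\le\Gamma\sqrt{Nt}.$$
Raise an alarm when $\sum_{k<N}\|r_k\|^2>pN+\Gamma\sqrt{Nt}$. The false alarm probability is at most $\alpha/2$. On the displayed event, no alarm implies $\sum_{k<N}\|Hz_k\|^2\le2\Gamma\sqrt{Nt}$.

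In class I, the least singular value of $T$ is bounded below on the unit circle. Extend $d$ by zero. Parseval's identity and the bound on $z_N$ give
$$\mathcal E\lesssim\sum_{k\ge0}\|Hz_k\|^2\lesssim\sqrt{Nt}+1\lesssim\sqrt{Nt}.$$

*Second bound.* Run AUDIT with one group, consisting of the $\ell=np$ coordinate vectors. By (8),
$$\mathbb E[Y_k\mid\mathcal F_k]=\bar\varepsilon\big(1+\|\mathcal Oz_k\|^2/\ell\big).$$
The variable $Y_k$ is $\mathcal F_{k+n}$-measurable and vanishes when $\sigma_k$ is blank. Given $\mathcal F_k$ and a nonblank $\sigma_k$, it is at most twice the square of a unit-variance Gaussian with bounded mean. Lemma 11 therefore applies with $v\lesssim\varepsilon$. Since $N\varepsilon\le S$ and $t\le S$, there is a constant $\Gamma$ such that, with probability at least $1-\alpha/2$,
$$\Big|\sum_{k<N'}Y_k-\bar\varepsilon N'-\frac{\bar\varepsilon}{\ell}\sum_{k<N'}\|\mathcal Oz_k\|^2\Big|\le\Gamma\sqrt{St}. \tag{9}$$
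Choose the threshold $\bar\varepsilon N'+\Gamma\sqrt{St}$. By (6), (9) and Proposition 3, the false alarm probability is at most $\alpha$. Under attack, (9) and the absence of an alarm imply
$$\sum_{k<N'}\|\mathcal Oz_k\|^2\le\frac{2\ell\,\Gamma\sqrt{St}}{\bar\varepsilon}\lesssim N\sqrt{t/S}.$$

Because $\ker\mathcal O$ is $F$-invariant, $\|\mathcal OFz\|\lesssim\|\mathcal Oz\|$. The matrix $\mathcal OB$ is injective and $\mathcal OBd_k=\mathcal Oz_{k+1}-\mathcal OFz_k$. Hence
$$\|d_k\|^2\lesssim\|\mathcal Oz_{k+1}\|^2+\|\mathcal Oz_k\|^2.$$
Sum over $k<N-n$. The last $n$ steps add only a constant, and $N\sqrt{t/S}\ge1$. ∎

For the converse, the attack must react to the commands, which in turn react to the attack. The next lemma bounds the information available to the defender in this loop.

**Lemma 5.** *Let $\theta_1,\dots,\theta_M\in[-1,1]$ be independent of each other and of $(\omega,g)$, with $|\mathbb E\theta_b|\le\kappa$ and $\mathbb E\theta_b^2\le\kappa$. Suppose*
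$$r_k=\sum_{b=1}^M\theta_bm_{b,k}+g_k,\qquad 0\le k\le N,$$
*where each $m_{b,k}$ is a fixed function of $(\omega,r_0,\dots,r_{k-1})$. Suppose that on every path,*
$$\sum_k\|m_{b,k}\|\le L\ \text{ for all }b,\qquad \sum_b\|m_{b,k}\|\le L\ \text{ for all }k. \tag{10}$$
*Then the law $\mathbb P$ of $(\omega,r)$ satisfies $\mathrm{KL}(\mathbb P\|\mathbb P_0)\le\Gamma_LM\kappa^2$, where $\Gamma_L$ depends only on $L$.*

**Proof:** Let $\mathcal G_k$ be generated by $(\omega,r_0,\dots,r_{k-1})$. Put $\mu_k=\sum_b\theta_bm_{b,k}$, so $\|\mu_k\|\le L$. Given $\mathcal G_k$, the law of $r_k$ is a mixture of the laws $\mathcal N(\mu_k,I)$. Its relative entropy from $\mathcal N(0,I)$ is at most its $\chi^2$ divergence. With $\mu_k'$ a conditionally independent copy of $\mu_k$, the latter equals
$$\mathbb E\big[e^{\mu_k^\top\mu_k'}\mid\mathcal G_k\big]-1\le\big\|\mathbb E[\mu_k\mid\mathcal G_k]\big\|^2+e^{L^2}\big(\mathbb E[\|\mu_k\|^2\mid\mathcal G_k]\big)^2,$$
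where we used $e^s\le1+s+s^2e^{|s|}$.

Put $\Theta^{(j)}_{b,k}=\mathbb E[\theta_b^j\mid\mathcal G_k]$ for $j=1,2$. By Cauchy–Schwarz and (10), the right side is at most
$$\sum_b\|m_{b,k}\|\Big(L\big(\Theta^{(1)}_{b,k}\big)^2+e^{L^2}L^3\big(\Theta^{(2)}_{b,k}\big)^2\Big).$$
Sum over $k$ by the chain rule, and bound each squared martingale by its maximum over $k$. Then (10) and Doob's inequality give
$$\mathrm{KL}(\mathbb P\|\mathbb P_0)\le4\big(L^2+e^{L^2}L^4\big)\sum_{b=1}^M\sum_{j=1}^2\mathbb E\big[(\Theta^{(j)}_{b,N+1})^2\big]. \tag{11}$$

Fix $b$. Conditioning also on the other labels can only increase the last expectation. Let $\mathbb Q$ be the joint law of $\omega$, $r$ and those labels when $\theta_b$ is set to zero. Setting $\theta_b=\theta$ instead gives the likelihood ratio
$$\Lambda_\theta=e^{\theta W-\theta^2V/2},\qquad W=\sum_km_{b,k}^\top\Big(r_k-\sum_{b'\ne b}\theta_{b'}m_{b',k}\Big),\qquad V=\sum_k\|m_{b,k}\|^2\le L^2.$$
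Under $\mathbb Q$, the vectors in parentheses are the $g_k$ and their coefficients are predictable. Hence $\mathbb E_{\mathbb Q}e^{sW}\le e^{s^2L^2/2}$ for all real $s$.

Put $\Xi=|W|+L^2/2$. Then $|\log\Lambda_\theta|\le|\theta|\Xi$, so $e^{-\Xi}\le\Lambda_\theta\le e^\Xi$. By convexity, $|\Lambda_\theta-1|\le|\theta|(e^\Xi-1)$. With $\pi_b$ the law of $\theta_b$, it follows that
$$\Big|\int\theta\Lambda_\theta\,d\pi_b\Big|\le\kappa+\kappa(e^\Xi-1)=\kappa e^\Xi,\qquad \int\theta^2\Lambda_\theta\,d\pi_b\le\kappa e^\Xi.$$
By Bayes' formula, each expectation in (11) is at most
$$\mathbb E_{\mathbb Q}\frac{\big(\int\theta^j\Lambda_\theta\,d\pi_b\big)^2}{\int\Lambda_\theta\,d\pi_b}\le\kappa^2\,\mathbb E_{\mathbb Q}e^{3\Xi}\le2e^{6L^2}\kappa^2 .$$
This proves the lemma. ∎

**Theorem 6.** *Under Assumption 1, for all integers $N\ge1$ and $0\le S\le N$ and all $\alpha=e^{-t}\le1/10$,*
$$E^\star(N,S,\alpha)\asymp\begin{cases}N\min\{1,\sqrt{t/N}\}&\text{in class I},\\[2pt] N\min\{1,\sqrt{t/S}\}&\text{in class II},\\[2pt] N&\text{in class III, provided }S\le N/2.\end{cases}$$
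*The lower bounds hold even if the attacker reads only the commands.*

**Proof:** The upper bounds follow from Proposition 4 and $\mathcal E\lesssim N$.

Fix a defense with $\mathbb P_0(\text{alarm})\le\alpha$. Data processing gives $\mathrm{KL}(\mathbb P\|\mathbb P_0)\ge t\,\mathbb P(\text{alarm})-\log2$. Since $t\ge\log10$,
$$\mathrm{KL}(\mathbb P\|\mathbb P_0)\le t/10\quad\Longrightarrow\quad\mathbb P(\text{no alarm})\ge1/2. \tag{12}$$

*A bound for every plant.* Fix two points of $\mathcal U$ at distance $2\eta$. Let $f(u)$ be one that is farthest from $u$, so $\|f(u)-u\|\ge\eta$. Put $\pi=\min\{1,100\sqrt{t/N}\}$, and let $c_0\in(0,1]$ be a small constant. Let the $\theta_k$ be independent, equal to $c_0$ with probability $\pi$ and zero otherwise. The attack
$$d_k=\theta_k\big(f(u_k)-u_k\big)$$
is feasible by convexity. Lemma 5 applies with $M=N$, $\kappa=c_0\pi$ and
$$m_{b,k}=HF^{k-1-b}B\big(f(u_b)-u_b\big)\mathbf 1_{\{k>b\}}.$$
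Stability gives $L\lesssim1$. Thus $\mathrm{KL}\lesssim c_0^2t$, and (12) applies for small $c_0$.

If $\pi=1$, every step is attacked. Otherwise $N\pi\ge100$, and by Chebyshev's inequality at least $N\pi/2$ steps are attacked with probability at least $24/25$. So, with probability at least $1/2-1/25>\alpha$, there is no alarm and $\mathcal E\ge c_0^2\eta^2N\pi/2$. This settles class I. It also settles class II when $S>N/2$.

*Class II with $S\le N/2$.* Choose $|\zeta|=1$ and a complex pair $(\xi,h)\ne0$ with $(\zeta I-A)\xi=Bh$ and $C\xi=0$. Then
$$(\zeta I-F)\xi=Bh,\qquad H\xi=0.$$
Stability of $F$ forces $h\ne0$. Scale the pair so that $\|h\|=1$ and $\operatorname{Re}h\ne0$. For every integer $\Delta\ge1$,
$$\sum_{j=0}^{\Delta-1}\|\operatorname{Re}(\zeta^jh)\|^2\gtrsim\Delta. \tag{13}$$
This is immediate for $\zeta=\pm1$ or $\Delta=1$. Otherwise, $\operatorname{Re}w$ and $\operatorname{Re}(\zeta w)$ determine a complex vector $w$ linearly, so the sum of any two consecutive terms is bounded below.

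Take $M=\max\{1,2S\}$ consecutive blocks of length $\Delta=\lfloor N/M\rfloor\ge N/(2M)$. Let block $b$ begin at $k_b$. Let $\tau_b$ be its first saturated step, or $k_b+\Delta$ if it has none. Draw independent symmetric labels $\theta_b=\pm\delta$, where
$$\delta^2=c_0\min\{1,\sqrt{t/M}\},\qquad c_0\le\min\{1,\eta^2\}.$$
Apply
$$d_k=\theta_b\operatorname{Re}(\zeta^{k-k_b}h)\quad\text{for }k_b\le k<\tau_b, \tag{14}$$
and $d_k=0$ at all other times. This attack is causal. It is feasible because it acts only when $u_k\in\mathcal U_\eta$, and $\delta\le\eta$.

By (4), the contribution of block $b$ to $z_k$ is $\theta_b$ times
$$\operatorname{Re}(\zeta^{k-k_b}\xi)\mathbf 1_{\{k_b\le k<\tau_b\}}-F^{k-k_b}\operatorname{Re}(\xi)\mathbf 1_{\{k\ge k_b\}}+F^{k-\tau_b}\operatorname{Re}(\zeta^{\tau_b-k_b}\xi)\mathbf 1_{\{k\ge\tau_b\}}.$$
Let $m_{b,k}$ be $H$ times this vector. It is a response to inputs before time $k$, so it is a function of $u_0,\dots,u_{k-1}$, and hence of $(\omega,r_0,\dots,r_{k-1})$.

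The matrix $H$ annihilates the first term. However long the block is, only two geometrically decaying transients remain. The $k_b$ are distinct, and at most two $\tau_b$ share a value, so (10) holds with $L\lesssim1$. Lemma 5 with $\kappa=\delta^2$ gives
$$\mathrm{KL}\lesssim M\delta^4\le c_0^2t,$$
and (12) applies for small $c_0$.

On every path, at least $M-S\ge M/2$ blocks contain no saturated step. By (13),
$$\mathcal E\gtrsim\delta^2M\Delta\gtrsim\delta^2N\gtrsim N\min\{1,\sqrt{t/S}\}.$$

*Class III.* Take a unit vector $h\in\ker\mathcal OB$. Apply $d_k=\eta h$ at unsaturated steps and zero otherwise. Then $z_k\in\ker\mathcal O$ for all $k$, so $r=g$. There is no alarm with probability at least $1-\alpha$, while $\mathcal E\ge\eta^2(N-S)$. ∎

**Remark 7.** In class II, a defense that stays away from the limits misses energy of order $N$, whatever projection or test it uses. Of order $\rho^{-2}\log(1/\alpha)$ saturated steps are necessary and sufficient to expose every attack of small average power $\rho$, however long the horizon. If each saturated step costs one unit and $t\le N$, then $\min_S(S+E^\star)\asymp N^{2/3}t^{1/3}$. In class I, saturation does not improve the order attained by a cumulative $\chi^2$ test.

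**Remark 8.** Unpredictable timing matters. If $p<m$, then $\mathcal M(\zeta)$ has a nonzero polynomial kernel vector. Its coefficients give an input pulse of some finite length $\Delta_0$ that returns the state to zero with zero output. If the saturated steps are announced in advance, at least $\lfloor N/\Delta_0\rfloor-S$ small copies of this pulse fit between them unseen.

### 4.2 Estimation Analysis

We now strengthen the attacker and certify the estimation error. Replace (1) by
$$x_{k+1}=Ax_k+B(u_k+d_k)+G_Ja_k+w_k,\qquad y_k=Cx_k+D_Ja_k+v_k. \tag{15}$$
The additional attack $a_k$ is unconstrained. The index $J$ is fixed but unknown, and lies in a known finite set.

Let $\mathcal F_k$ now be generated by $x_0$, $(w_j,v_j,\sigma_j)_{j<k}$, and the seeds of the attacker and the nominal controller. An *insider* may use any $\mathcal F_{k+1}$-measurable $(d_k,a_k)$ satisfying (2). It knows the state and even the current noises. Constants in this subsection may also depend on $\alpha$ and on the pairs $(G_J,D_J)$.

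**Assumption 9.** For every $J$, the system $x_{k+1}=Ax_k+G_Ja_k$, $y_k=Cx_k+D_Ja_k$ is strongly observable: $y_0=\dots=y_{n-1}=0$ implies $x_0=0$.

This assumption does not involve $B$. For attacks on at most $s$ sensors, it says that $(A,C)$ remains observable after deleting any $s$ sensors, which is the hypothesis of [12, Theorem 2]. If each sensor alone observes the plant, then all actuators and all but one sensor may be compromised.

**Theorem 10.** *Under Assumptions 1 and 9, fix $\alpha\le1/10$. There is a constant $\Gamma$ such that, whenever $12nt\le S\le N$, some defense with budget $S$ has $\mathbb P_0(\text{alarm})\le\alpha$ and, against every insider,*
$$\mathbb P\Big(\text{no alarm and }\ \frac1{N'}\sum_{k<N'}\|x_k-\hat x_k\|^2>\operatorname{tr}P+\frac{\Gamma}{\sqrt S}\Big)\le\alpha. \tag{16}$$
*Here $\hat x_k$ is the ordinary predictor (3), which uses all sensors.*

*Conversely, if $(A,B,C)$ is in class II, there is $c>0$ such that, for $1\le S\le cN$, no defense with budget $S$ has these two properties with $c$ in place of $\Gamma$.*

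**Proof:** *Probes.* We have
$$e_{k+1}=Fe_k+Bd_k+(G_J-KD_J)a_k+w_k-Kv_k,\qquad r_k=He_k+\Sigma^{-1/2}(D_Ja_k+v_k).$$
Thus, for a fixed matrix $\mathcal T_J$, the stack of $r_k,\dots,r_{k+n-1}$ equals $\mathcal Oe_k+\mathcal T_J\operatorname{col}(a_k,\dots,a_{k+n-1})$ plus terms in $d$ and the noises.

If $\mathcal Oe+\mathcal T_Ja=0$, the corresponding trajectory without noise and without $d$ has zero residuals. Its terms involving $K$ then cancel, and Assumption 9 gives $e=0$. So each coordinate functional $(e,a)\mapsto e(i)$ lies in the row space of $[\mathcal O\ \ \mathcal T_J]$. Choose a probe $\lambda^{J,i}$ representing it, and let $\mathcal P_J=\{\lambda^{J,1},\dots,\lambda^{J,n}\}$.

When $J$ is the true index, or there is no attack,
$$Z_k(\lambda^{J,i})=e_k(i)+\sum_l\varphi_l(\lambda^{J,i})^\top d_{k+l}+\nu_k(\lambda^{J,i}). \tag{17}$$
Here $\nu_k$ is a fixed linear function of $(w_j,v_j)_{k\le j<k+n}$, and $e_k$ is $\mathcal F_k$-measurable. Put $\beta_J=\sum_i\operatorname{Var}\nu_k(\lambda^{J,i})$. For the group $\mathcal P_J$, Proposition 3 and Gaussian moments give
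$$\mathbb E[Y_k\mid\mathcal F_k]=\frac{\bar\varepsilon}{\ell}\big(\|e_k\|^2+\beta_J\big),\qquad \mathbb E[Y_k^2\mid\mathcal F_k]\lesssim\varepsilon\big(1+\|e_k\|^4\big). \tag{18}$$

For $\mathcal F_k$-measurable indicators $I_k$, set $\Omega=\sum_{k<N'}I_k(Y_k-\mathbb E[Y_k\mid\mathcal F_k])$. Within each residue class modulo $n$, the summands are martingale differences. Therefore
$$\mathbb E\,\Omega^2\lesssim\varepsilon\,\mathbb E\sum_{k<N'}I_k\big(1+\|e_k\|^4\big). \tag{19}$$

*False alarms.* Run AUDIT with these groups and the thresholds
$$\frac{\bar\varepsilon}{\ell}N'(\operatorname{tr}P+\beta_J)+\Gamma_1\sqrt S.$$
Also raise an alarm if $\sum_{k<N}\|r_k\|^4>\Gamma_2N$. For large $\Gamma_2$, Markov's inequality bounds the $\mathbb P_0$-probability of this last event by $\alpha/4$.

Without attack, $e_k$ is stationary Gaussian with geometrically decaying covariances. Hence $\sum_{k<N'}\|e_k\|^2$ has mean $N'\operatorname{tr}P$ and variance $O(N)$. By (18), and (19) with $I_k=1$, each total score deviates from the first term of its threshold by $O(\varepsilon N+\varepsilon^2N)=O(S)$ in mean square. For large $\Gamma_1$, the probability that any score exceeds its threshold is at most $\alpha/2$. Together with (6), this gives $\mathbb P_0(\text{alarm})\le\alpha$.

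*Certification.* Let $J$ be the true index. Since $d$ is bounded, (17) implies
$$\|e_k\|\lesssim1+\sum_{j=k}^{k+n-1}\big(\|r_j\|+\|w_j\|+\|v_j\|\big).$$
Outside an event of probability $\alpha/2$, we have $\sum_{k<N}(\|w_k\|^4+\|v_k\|^4)\lesssim N$. If there is also no alarm, then $\sum_{k<N'}\|e_k\|^4\le\Gamma_3N$ for a constant $\Gamma_3$.

Let $I_k$ indicate the event $\sum_{j\le k}\|e_j\|^4\le\Gamma_3N$. Then $\sum_kI_k\|e_k\|^4\le\Gamma_3N$ on every path, so (19) gives $\mathbb E\,\Omega^2\lesssim S$. Thus $|\Omega|\lesssim\sqrt S$ outside a second event of probability $\alpha/2$.

Off these two events, no alarm implies $I_k=1$ and $Y_k\le X_k$ for all $k<N'$. Consequently,
$$\frac{\bar\varepsilon}{\ell}\sum_{k<N'}\big(\|e_k\|^2-\operatorname{tr}P\big)\le\Gamma_1\sqrt S+|\Omega|\lesssim\sqrt S.$$
Since $\bar\varepsilon N'\asymp S$, this proves (16).

*Converse.* Use $a=0$ and the attack (14), for which $\delta^2\gtrsim S^{-1/2}$. There is no alarm with probability at least $1/2$. In class II, $B$ is injective. The identity $Bd_k=z_{k+1}-Fz_k$ therefore gives, for large $N$,
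$$\sum_{k<N'}\|z_k\|^2\gtrsim\mathcal E-n\delta^2\gtrsim N/\sqrt S.$$

For $k\le l$, condition on both players' seeds and $g_0,\dots,g_{l-1}$. These determine $z_k$ and $z_l$. They are independent of $e_l^0$, so by joint Gaussianity the conditional mean of $e_l^0(e_k^0)^\top$ is $F^{l-k}P$. Since $z$ is bounded, it follows that $\mathbb E\big(\sum_{k<N'}z_k^\top e_k^0\big)^2\lesssim N$.

Expanding $\|e_k^0+z_k\|^2$ and applying Chebyshev's inequality, we obtain, with probability at least $3/4$,
$$\sum_{k<N'}\|e_k\|^2\ge N'\operatorname{tr}P+\sum_{k<N'}\|z_k\|^2-O(\sqrt N).$$
For small $c$, the condition $1\le S\le cN$ makes $N$ large and makes $N/\sqrt S$ dominate $\sqrt N$. The event in (16), with $c$ in place of $\Gamma$, then has probability at least $1/4>\alpha$. ∎

## 5. Illustrative Example

Take the linearized vehicle of [1], with its coefficients frozen at speed $\bar v>0$, sampling time $T_s$ and rear-axle distance $l_r$. Its inputs are the steering-induced slip angle and the acceleration, and both are bounded. In [1], all four states are measured. Suppose instead that one sensor measures the sum of the two position coordinates.

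The observable part has two states: that sum, and the speed plus $\bar v$ times the heading. Its matrices are
$$A=\begin{bmatrix}1&T_s\\0&1\end{bmatrix},\qquad B=T_s\begin{bmatrix}\bar v&0\\ \bar v^2/l_r&1\end{bmatrix},\qquad C=\begin{bmatrix}1&0\end{bmatrix}.$$
Here $\operatorname{rank}CB=1<2$, so the estimator of [1] does not apply. Since $(A,C)$ is observable, $B$ is invertible and $p<m$, the plant is in class II.

For small $\delta>0$, consider the pulse
$$d_k=\delta B^{-1}\begin{bmatrix}0\\1\end{bmatrix},\qquad d_{k+1}=-\delta B^{-1}A\begin{bmatrix}0\\1\end{bmatrix}.$$
It changes the speed and leaves every residual unchanged. While the commands stay in $\mathcal U_\eta$, it can be repeated indefinitely.

Its second step, however, lowers the first input by $\delta/\bar v$. If the probe $\lambda=(0,1)^\top$ is drawn at time $k+1$, then (5) puts that input at its lower limit. The cancellation becomes infeasible, and $r_{k+2}$ is shifted upward by at least $\Sigma^{-1/2}T_s\delta$ whatever the attacker does. Theorem 6 extends this observation to all network attacks: for $t\le S\le N$, the single sensor certifies energy of order $N\sqrt{t/S}$, and no smaller order is possible.

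## 6. Conclusion

For linear Gaussian plants with bounded inputs, a sublinear saturation budget can change the order of the undetected attack energy in exactly one class of plants. In that class, unpredictable visits to the limits expose attacks that are otherwise stealthy, at the optimal rate $N\sqrt{\log(1/\alpha)/S}$. Under strong observability with respect to the unconstrained channels, the same mechanism certifies the Kalman error against causal insiders.

The results assume that the model and the input set are known exactly, and that brief saturation is tolerable. The constants can be large for weakly observable plants. Theorem 10 concerns runs without an alarm and does not address estimation after an attack is detected. State constraints are not used.

## Appendix A. A Concentration Inequality

The following is a standard Bernstein-type bound.

**Lemma 11.** *Let $(\mathcal F_k)$ be a filtration and $t\ge1$. Let $Y_0,Y_1,\dots$ be at most $N$ nonnegative variables, where $Y_k$ is $\mathcal F_{k+n}$-measurable and $\mathbb E[Y_k^2e^{Y_k/8}\mid\mathcal F_k]\le v$ for a constant $v>0$. Put $s=t+\log(4n)$. With probability at least $1-e^{-t}/2$,*
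$$\Big|\sum_k\big(Y_k-\mathbb E[Y_k\mid\mathcal F_k]\big)\Big|\le n\big(2\sqrt{Nvs}+8s\big).$$

**Proof:** For $|\theta|\le1/8$, we have $e^{\theta Y_k}\le1+\theta Y_k+\theta^2Y_k^2e^{Y_k/8}$. Hence
$$\mathbb E\big[e^{\theta(Y_k-\mathbb E[Y_k\mid\mathcal F_k])}\mid\mathcal F_k\big]\le e^{\theta^2v}.$$
Iterate this within one residue class modulo $n$. By Markov's inequality, for $0<\theta\le1/8$, the centered sum over that class exceeds $\theta Nv+s/\theta$ with probability at most $e^{-s}$. The same holds for its negative. Take $\theta=\min\{1/8,\sqrt{s/(Nv)}\}$ and a union bound over the $2n$ events. ∎
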